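# Square-Root Derivatives of Optimal Solutions in Convex Programming: Existence and Sharp Remainders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a convex program with $n$ variables and $p$ inequality constraints whose unique solution has no Lagrange multiplier. The right-hand side is moved by $\sigma u$, where $u$ satisfies Gollan's condition. If the data are $C^3$ and the Hessian of the cost is positive definite at the solution, then the displacement of the solution, divided by $\sigma^{1/2}$, either converges or tends to infinity in norm. A test on the first two derivatives decides between these cases, and an explicit third-order subproblem gives the limit. When the limit exists and the data are $C^4$, the remainder is $O(\sigma^{1/2+1/(2m)})$, where $m=\min(2^p-1,2^{n-1})$. This exponent is attained for every $n$ and $p$. Convergence can fail for $C^{2,1}$ constraints, and for a strictly convex $C^\infty$ cost with singular Hessian.

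**Key Words.** Sensitivity, convex programming, Hölder stability, parasitic solutions, error bounds.

## 1. Introduction

Let $x(\sigma)$ solve a smooth program whose right-hand side has been moved by $\sigma u$, and let $\bar x$ be the unperturbed solution. When $\bar x$ has Lagrange multipliers, the directional derivative of $x(\sigma)$ is described by the results of Shapiro (Ref. 1), Gauvin and Janin (Ref. 2), and Auslender and Cominetti (Ref. 3).

Bonnans (Ref. 4) treated the case without multipliers. Under the condition of Gollan (Ref. 5) and a weak second-order condition, he showed that the quotient $\sigma^{-1/2}(x(\sigma)-\bar x)$ is bounded and that its limit points solve a quadratically constrained subproblem SP$(u)$. This subproblem has a linear cost, so it may have many solutions even when the original cost is strongly convex. He called parasitic those which are not limit points. The theory was extended to Banach spaces by Bonnans and Cominetti (Ref. 6); see also Ref. 7, Chapter 4, and, for recent work on the optimal value, Ref. 8. As far as we know, the existing results give convergence of the quotient only when the subproblem determines it uniquely, and they give no rate.

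We determine how far this result can be improved for convex programs with inequality constraints. Suppose that the data are $C^3$ and that $\nabla^2f(\bar x)$ is positive definite, where $f$ is the cost. Under Gollan's condition, and without the second-order condition of Ref. 4, we prove that the quotient converges if and only if SP$(u)$ has a finite value. A strongly convex subproblem involving third derivatives then removes all parasitic solutions. Third derivatives are indispensable, since every solution of SP$(u)$ is the limit for some convex program with the same second-order data. For $C^4$ data, we find the exact worst-case order of the remainder. In large dimension it is $\sigma,\ \sigma^{2/3},\ \sigma^{4/7},\dots$ for $p=1,2,3,\dots$ constraints.

We use two known ideas. The first is that the next term of an expansion selects among the minimizers of a limit problem; see Attouch (Ref. 9). The second is the error bound of Wang and Pang (Ref. 10) for convex quadratic systems, together with the classical chain of squares showing its sharpness. That bound controls only the distance to the solution set of SP$(u)$. The exact exponent also requires an analysis of the motion along this set. For earlier examples of oscillation in convex optimization, see Shapiro (Ref. 11) and Bolte and Pauwels (Ref. 12).

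Section 2 introduces the subproblems. Section 3 deals with the existence of the limit, and Section 4 with the remainder. Section 5 shows that the exponent is optimal and examines the hypotheses.

## 2. Preliminaries

For small $\sigma\ge0$, consider

$$(\mathrm P(\sigma u))\qquad \min f(x),\quad\text{s.t.}\quad x\in\mathbb R^n,\quad g(x)\le\sigma u,$$

where $f,g_1,\dots,g_p$ are convex and $C^3$. Its value is denoted by $v(\sigma)$. We assume throughout that

$$\mathrm P(0)\text{ has a unique solution }\bar x,\text{ and }\bar x\text{ has no Lagrange multiplier.}\tag{1}$$

Inactive constraints play no role, so we normalize $\bar x=0$, $f(0)=0$, $g(0)=0$. A prime denotes transposition. The Taylor expansions are written

$$f(x)=c'x+q(x)+O(\|x\|^3),\qquad g(x)=Ax+Q(x)+T(x)+o(\|x\|^3),$$

with $q,Q$ quadratic and $T$ cubic. Thus $Q_i(x)=\frac12x'H_ix$, where $H_i=\nabla^2g_i(0)$. We put

$$H(\lambda)=\sum_i\lambda_iH_i,\qquad N=\{\xi\in\mathbb R^p;\ \xi\ge0,\ A'\xi=0\}.$$

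Our other standing hypothesis is Gollan's condition, namely $\xi'u>0$ for all nonzero $\xi\in N$. Equivalently,

$$A\bar d<u\quad\text{for some }\bar d\in\mathbb R^n.\tag{2}$$

The following conditions are assumed only where stated:

$$\text{if } d\ne0,\ c'd\le0,\ Ad\le0,\text{ then }\xi'Q(d)>0\text{ for some }\xi\in N;\tag{3}$$

$$\nabla^2f(0)\text{ is positive definite};\tag{4}$$

$$\text{if }Ad\le0\text{ and }H(\xi)d=0\text{ for all }\xi\in N,\text{ then }c'd\ge0.\tag{5}$$

Condition (3) is the weak second-order condition of Ref. 4. It implies (5).

Let $\mathbf 1=(1,\dots,1)'$. By (2), there is $\gamma>0$ such that, for small $\sigma$,

$$g(\sigma\bar d)\le\sigma u-\gamma\sigma\mathbf 1.\tag{6}$$

By (1), the convex function $\max(f,g_1,\dots,g_p)$ has $\{0\}$ as a level set, so all its level sets are bounded. Hence P$(\sigma u)$ has solutions, and they tend to $0$. We let $x(\sigma)$ be any of them, and set

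$$\varepsilon=\sigma^{1/2},\qquad d(\sigma)=x(\sigma)/\varepsilon.$$

**Lemma 2.1.** If $x=O(\varepsilon)$ and $g(x)\le\sigma u+\varepsilon^3\rho\mathbf 1$, with $0\le\rho=O(1)$, then $v(\sigma)\le f(x)+O(\varepsilon^2\rho)$.

**Proof.** Put $\tau=\varepsilon\rho/\gamma$. By convexity and (6), the point $(1-\tau)x+\tau\sigma\bar d$ is feasible. Its distance to $x$ is $O(\varepsilon^2\rho)$. □

The subproblem of Ref. 4 can be written

$$(\mathrm{SP}(u))\qquad\min_{d,e}\ c'd,\quad\text{s.t.}\quad Ad\le0,\quad Ae+Q(d)\le u.$$

In Ref. 4 the quadratic constraints are imposed only where $A_id=0$. This makes no difference, since a large multiple of $d$ may be added to $e$. Let $a$ be the value of SP$(u)$, and let $D$ be the set of $d$-components of its solutions. By Farkas' lemma, $d$ is part of a feasible pair if and only if

$$Ad\le0,\qquad\xi'(Q(d)-u)\le0\quad\text{for all }\xi\in N.\tag{7}$$

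It suffices to take $\xi$ in a finite set of generators of $N$. In particular, $D$ is closed and convex.

**Lemma 2.2.** We have $a<0$, and $v(\sigma)\le\varepsilon c'd+O(\varepsilon^2)$ for each $d$ satisfying (7). The value $a$ is finite if and only if (5) holds, and then $D\neq\emptyset$.

**Proof.** As there is no Lagrange multiplier, some $d$ satisfies $c'd<0$ and $Ad\le0$. The pair $(\tau d,\bar d)$ is feasible for small $\tau>0$, so $a<0$. The estimate of $v$ follows from Lemma 2.1 with $x=\varepsilon d+\varepsilon^2e$.

If $d$ violates (5), all its positive multiples satisfy (7), and $a=-\infty$. Suppose that (5) holds, and let $B$ be the sum of the matrices $H(\xi)$ over the generators of $N$. The quadratic inequalities in (7) say that $Bd$ belongs to a certain compact set. By (5), the linear program $\min\{c'd;\ Ad\le0,\ Bd=z\}$ has a solution whenever it is feasible. Its value is continuous on the polyhedral cone of such $z$, so it attains its minimum on the intersection of this cone with the compact set. □

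For the rest of this section, assume (5). The feasible pair $(0,\bar d)$ satisfies the nonlinear constraints strictly. Hence the convex problem SP$(u)$ has a nonempty set $M$ of multipliers, which is the same at all solutions. For any fixed $d\in D$, this set is the polyhedron of pairs $(\lambda,\mu)\ge0$ such that

$$A'\lambda=0,\quad c+H(\lambda)d+A'\mu=0,\quad\mu'Ad=0,\quad\lambda'(Q(d)-u)=0.\tag{8}$$

Multiplying the second equation by $d$ gives

$$\lambda'Q(d)=\lambda'u=-a/2>0.\tag{9}$$

It also follows from (8) that, for $d\in D$ and $z\in\mathbb R^n$,

$$c'z+\mu'Az+\lambda'(Q(z)-u)=a+\lambda'Q(z-d).\tag{10}$$

Let $V$ be the span of $D-D$. Define

$$\Psi(d,\lambda,\mu)=q(d)+\lambda'T(d)+\mu'(Q(d)-u),$$

$$\Phi(d)=\sup\{\Psi(d,\lambda,\mu);\ (\lambda,\mu)\in M\},\qquad d\in D.$$

**Lemma 2.3.** The supremum is attained at a vertex of $M$. If $H_i$ vanishes on $V$, then $T_i$ is affine on the affine hull of $D$. The function $\Phi-q$ is convex on $D$.

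**Proof.** By (9), $\lambda'(u-A\bar d)=-a/2$, so $\lambda$ is bounded on $M$. If $(d,e)$ solves SP$(u)$, then

$$\mu'(Q(d)-u)\le-\mu'Ae=(c+H(\lambda)d)'e.$$

Thus the affine function $\Psi(d,\cdot)$ is bounded above on $M$. Since $M$ lies in an orthant, the first assertion follows.

If $H_ik=0$, the nonnegative function $x\mapsto k'\nabla^2g_i(x)k$ vanishes at $0$, and so does its gradient. Hence $\nabla^3g_i(0)(k,k,\cdot)=0$, which proves the second assertion.

By (8), $H(\lambda)$ vanishes on $V$, and so does each $H_i$ with $\lambda_i>0$. Therefore $\lambda'T$ is affine on $D$, while $\mu'Q$ is convex. □

Our third-order subproblem is

$$(\mathrm{SP}_3(u))\qquad\min\Phi(d),\quad\text{s.t.}\quad d\in D.$$

Its value is denoted by $b$. Under (4), it is strongly convex and has exactly one solution.

## 3. Existence of the Derivative

In this section, $R$ stands for a quantity that is $o(1)$, and is $O(\varepsilon)$ if the data are $C^4$.

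**Lemma 3.1.** Assume (1), (2), (5), and fix $d\in D$. Then

$$v(\sigma)\le\varepsilon a+\varepsilon^2[\Phi(d)+R].\tag{11}$$

If $d(\sigma)$ is bounded, then, for each fixed $(\lambda,\mu)\in M$,

$$v(\sigma)\ge\varepsilon a+\varepsilon\lambda'Q(d(\sigma)-d)+\varepsilon^2[\Psi(d(\sigma),\lambda,\mu)+R].\tag{12}$$

**Proof.** Let $I=\{i;\ A_id=0\}$ and $N_d=\{\xi\in N;\ \xi'(Q(d)-u)=0\}$. Consider the linear program of minimizing $c'y$ subject to

$$A_iy+Q_i(d)\le u_i\quad(i\in I),\qquad d'H(\xi)y+\xi'T(d)\le0\quad(\xi\in N_d).$$

By (8), its dual maximizes $\lambda'T(d)+\mu'(Q(d)-u)$ over $M$. By Lemma 2.3, the primal has a solution $y$, and $c'y=\Phi(d)-q(d)$.

Let $J=\{i\in I;\ A_iy+Q_i(d)=u_i\}$. Every $\xi\in N$ supported in $J$ belongs to $N_d$. Farkas' lemma therefore provides $w$ with

$$A_iw+d'H_iy+T_i(d)\le0,\qquad i\in J.$$

For $x=\varepsilon d+\varepsilon^2y+\varepsilon^3w$, we have

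$$g_i(x)-\sigma u_i=\varepsilon A_id+\varepsilon^2[A_iy+Q_i(d)-u_i]+\varepsilon^3[A_iw+d'H_iy+T_i(d)+R].$$

For small $\varepsilon$, this is negative if $i\notin J$, and at most $\varepsilon^3|R|$ if $i\in J$. Since $f(x)=\varepsilon a+\varepsilon^2\Phi(d)+O(\varepsilon^3)$, Lemma 2.1 gives (11).

Next, put

$$L(x)=f(x)+(\lambda/\varepsilon+\mu)'(g(x)-\sigma u).$$

By $A'\lambda=0$ and (10), we have, uniformly for bounded $z$,

$$L(\varepsilon z)=\varepsilon[a+\lambda'Q(z-d)]+\varepsilon^2[\Psi(z,\lambda,\mu)+R].\tag{13}$$

Now (12) follows from $v(\sigma)\ge L(x(\sigma))$. □

**Theorem 3.1.** Assume (1), (2), and either (3) or both (4) and (5). Then $d(\sigma)$ is bounded, each of its limit points solves $\mathrm{SP}_3(u)$, and

$$v(\sigma)=a\sigma^{1/2}+b\sigma+o(\sigma).$$

**Proof.** Under (3), boundedness is Theorem 3.2 of Ref. 4. Indeed, if $\|d(\sigma)\|\to\infty$ along a sequence, any limit point of $x(\sigma)/\|x(\sigma)\|$ along it violates (3).

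Under (4) and (5), fix $d\in D$ and $(\lambda,\mu)\in M$. The function $L$ is strongly convex on a fixed ball around $0$, uniformly in $\varepsilon$. By (8) and (13),

$$\nabla L(\varepsilon d)=O(\varepsilon),\qquad L(\varepsilon d)=\varepsilon a+O(\varepsilon^2).$$

Since $L(x(\sigma))\le v(\sigma)\le\varepsilon a+O(\varepsilon^2)$, we obtain

$$\|x(\sigma)-\varepsilon d\|^2\le O(\varepsilon)\|x(\sigma)-\varepsilon d\|+O(\varepsilon^2).$$

Thus $d(\sigma)$ is bounded in this case too.

Feasibility of $x(\sigma)$ and (11) now give

$$c'd(\sigma)\le a+O(\varepsilon),\quad Ad(\sigma)\le O(\varepsilon),\quad \varepsilon^{-1}Ad(\sigma)+Q(d(\sigma))\le u+O(\varepsilon).\tag{14}$$

Hence a limit point $d^0$ satisfies (7) and $c'd^0\le a$, that is, $d^0\in D$. Let $\beta(\sigma)=(v(\sigma)-\varepsilon a)/\sigma$. Along a sequence with $d(\sigma)\to d^0$, Lemma 3.1 yields

$$\Phi(d^0)\le\liminf\beta(\sigma)\le\limsup\beta(\sigma)\le b.$$

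Both remaining assertions follow. □

**Theorem 3.2.** Assume (1), (2), and (4).

(i) If (5) holds, then $x(\sigma)=\sigma^{1/2}d^*+o(\sigma^{1/2})$, where $d^*\neq0$ is the unique solution of $\mathrm{SP}_3(u)$.

(ii) If (5) fails, then $\|x(\sigma)\|/\sigma^{1/2}\to\infty$.

**Proof.** Point (i) follows from Theorem 3.1 and $c'd^*=a<0$. If (5) fails, convexity and Lemma 2.2 give $c'd(\sigma)\le v(\sigma)/\varepsilon\to-\infty$. □

Note that (5) does not depend on $u$. The next result shows that no element of $D$ can be recognized as parasitic from the first two derivatives of the data.

**Theorem 3.3.** Assume (1), (2), (4), (5), and let $d^0\in D$. There are convex quartic polynomials $\tilde g_i$, agreeing with $g_i$ to second order at $0$, such that the program with data $f,\tilde g,u$ satisfies the same hypotheses and has $d^*=d^0$.

**Proof.** For $h\in\mathbb R^n$ and $\kappa>0$, let

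$$\tilde g_i(x)=A_ix+(1+h'x)Q_i(x)+\kappa\|x\|^4.$$

The second derivative of the middle term in a direction $z$ is

$$(1+h'x)z'H_iz+2(h'z)x'H_iz\ \ge\ -\tfrac12(h'x)^2z'H_iz-2(h'z)^2x'H_ix.$$

That of the last term is at least $4\kappa\|x\|^2\|z\|^2$. So each $\tilde g_i$ is strictly convex for large $\kappa$.

For $(\lambda,\mu)\in M$, the function $\lambda'\tilde g$ is then positive except at $0$. Hence $0$ is the only feasible point for $\sigma=0$. The other hypotheses, and the sets $D$ and $M$, are unchanged.

By (9), the new cost of $\mathrm{SP}_3(u)$ is $\Phi_0(d)-(a/2)h'd$, where $\Phi_0$ is the maximum of $q(d)+\mu'(Q(d)-u)$ over the vertices of $M$. The function $\Phi_0$ is finite and convex on $\mathbb R^n$. It suffices to choose $h$ so that $(a/2)h$ is a subgradient of $\Phi_0$ at $d^0$. □

## 4. Order of the Remainder

We use Hoffman's lemma (Ref. 13): the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities, and the constant depends only on the matrix. The next lemma is a local form of the bound of Wang and Pang (Ref. 10). We include a proof because the precise count matters.

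**Lemma 4.1.** Let $h_i$ be finitely many convex polynomials of degree at most two on a Euclidean affine space $X$. Suppose that $Z=\{z;\ h_i(z)\le0\text{ for all }i\}$ is nonempty. Let $j$ be the smaller of $\dim X-\dim Z$ and the number of nonaffine $h_i$ that vanish identically on $Z$. Then, on bounded sets,

$$\operatorname{dist}(z,Z)=O\big(\rho(z)^{2^{-j}}\big),\qquad\rho(z)=\max_ih_i(z)^+.$$

**Proof.** Suppose first that all nonaffine $h_i$ are negative at some $z^0\in Z$. By Hoffman's lemma, a move of length $O(\rho)$ restores the affine inequalities. A further move of length $O(\rho)$ toward $z^0$ restores the others.

Otherwise, the convex theorem of the alternative (Ref. 14, Theorem 21.2) gives weights $\alpha_i\ge0$, positive for at least one nonaffine $h_i$, such that $h=\sum\alpha_ih_i\ge0$ on $X$. The zero set of $h$ is a proper affine subspace $X_1\supset Z$, and

$$\operatorname{dist}(z,X_1)^2=O(h(z))=O(\rho(z)).$$

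Each $h_i$ with $\alpha_i>0$ vanishes on $Z$ and is affine on $X_1$. So $j\ge1$, and restriction to $X_1$ lowers $j$ by at least one. The projection of $z$ onto $X_1$ has violation $O(\rho(z)^{1/2})$, and we conclude by induction. □

Let $E$ be the set of indices $i$ such that $A_ie+Q_i(d)=u_i$ at every solution of SP$(u)$. For $(\lambda,\mu)\in M$, the support of $\lambda$ is a nonempty subset of $E$, and $W_\lambda=D+\ker H(\lambda)$ is an affine subspace. We write

$$\eta=\varepsilon+\operatorname{dist}(d(\sigma),D).$$

**Lemma 4.2.** Under the hypotheses of Theorem 3.1, fix $(\lambda,\mu)\in M$. Then

$$\eta=O\big([\varepsilon+\operatorname{dist}(d(\sigma),W_\lambda)]^{2^{-j}}\big),$$

both for $j=|E|-|\operatorname{supp}\lambda|$ and for $j=n-\operatorname{rank}H(\lambda)-\dim D$.

**Proof.** By (14) and Hoffman's lemma, there is a bounded $e(\sigma)$ such that $(d(\sigma),e(\sigma))$ violates the system

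$$c'd\le a,\qquad Ad\le0,\qquad Ae+Q(d)\le u$$

by $O(\varepsilon)$. Project $d(\sigma)$ onto $W_\lambda$ and apply Lemma 4.1 on $W_\lambda\times\mathbb R^n$. On this space, $Q_i$ is constant whenever $\lambda_i>0$. This gives the first value of $j$. For the second, apply Lemma 4.1 on $W_\lambda$ to the system formed by (7) and $c'd\le a$, whose solution set is $D$. □

**Theorem 4.1.** Let the hypotheses of Theorem 3.1 hold, let the data be $C^4$, and put $m=\min(2^p-1,2^{n-1})$.

(i) We have $\operatorname{dist}(x(\sigma),\sigma^{1/2}D)=O(\sigma^{1/2+1/(2m)})$.

(ii) If (4) holds, then $x(\sigma)=\sigma^{1/2}d^*+O(\sigma^{1/2+1/(2m)})$.

(iii) For all $n,p\ge1$, there is a convex polynomial program satisfying (1)–(5) for which both errors are exactly of this order.

**Proof.** Point (iii) is proved in Example 5.2.

(a) Let $d^*$ solve $\mathrm{SP}_3(u)$, and let $\hat d$ be the projection of $d(\sigma)$ onto $D$. By Lemma 3.1, for fixed $(\lambda,\mu)\in M$,

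$$\lambda'Q(d(\sigma)-d^*)\le\varepsilon[b-\Psi(d(\sigma),\lambda,\mu)+O(\varepsilon)].\tag{15}$$

The left-hand side is at least a positive constant times $\operatorname{dist}(d(\sigma),W_\lambda)^2$. Choose a vertex of $M$ maximizing $\Psi(\hat d,\cdot)$. There are finitely many vertices, so the constants are uniform, and

$$\varepsilon^{-1}\lambda'Q(d(\sigma)-d^*)+[\Phi(\hat d)-b]=O(\eta).\tag{16}$$

Both terms on the left are nonnegative. Thus $\operatorname{dist}(d(\sigma),W_\lambda)=O((\varepsilon\eta)^{1/2})$. Lemma 4.2, with $j\le p-1$, gives $\eta^{2^p}=O(\varepsilon\eta)$. Hence $\eta=O(\varepsilon^{1/(2^p-1)})$.

Let $r=\operatorname{rank}H(\lambda)$, which is positive by (9). We claim that

$$\operatorname{dist}(d(\sigma),W_\lambda)=O(\varepsilon^{2^{1-r}}).$$

For $r\ge2$, this follows from (16). For $r=1$, write $\lambda'Q(z)=(h'z)^2$. Relations (10) and (14) bound $\lambda'(Q(d(\sigma))-u)$ on both sides by $O(\varepsilon)$. Hence

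$$(h'd(\sigma))^2=(h'd^*)^2+O(\varepsilon).$$

The function $h'z$ is a nonzero constant on $D$, and $\eta\to0$. So $h'(d(\sigma)-d^*)=O(\varepsilon)$, as claimed. The second value of $j$ in Lemma 4.2 now gives

$$\eta=O\big(\varepsilon^{2^{-(n-1-\dim D)}}\big).\tag{17}$$

This proves (i).

(b) Assume (4), and put $\omega=\varepsilon+\|d(\sigma)-d^*\|$. Strong convexity of $\Phi$ and (16) imply

$$\omega^2=O(\eta).\tag{18}$$

If $\dim D=0$, then $\omega=\eta$. If $\dim D\ge1$, we use (18). In both cases, (17) gives $\omega=O(\varepsilon^{2^{1-n}})$. It remains to prove

$$\omega^{2^p}=O(\varepsilon\omega).\tag{19}$$

Let $M^*$ be the set of maximizers of $\Psi(d^*,\cdot)$ on $M$. For fixed $(\lambda,\mu)\in M^*$, the right-hand side of (15) is $O(\varepsilon\omega)$. By Lemma 4.2,

$$\eta^{2^{j+1}}=O(\varepsilon\omega),\qquad j=|E|-|\operatorname{supp}\lambda|.\tag{20}$$

If $j\le p-2$ for some element of $M^*$, then (18) and (20) give (19).

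Otherwise $|E|=p$, and every $\lambda$ occurring in $M^*$ has exactly one nonzero component. By convexity of $M^*$ and (9), only one such vector $\lambda^*$ occurs. We show that in this case $\omega=O(\eta)$. Together with (20), this gives (19).

(c) We first draw the consequences of $|E|=p$. If $(d,e)$ solves SP$(u)$, so does $(d,e+d)$. All quadratic constraints are active at both points, so $Ad=0$. They are also active at the midpoint of any two solutions, so every $Q_i$ vanishes on $D-D$. Therefore

$$c'k=0,\qquad Ak=0,\qquad H_ik=0,\qquad\text{for all }k\in V\text{ and all }i.\tag{21}$$

In particular, a single vector $e$ satisfies $Ae+Q(d)=u$ for all $d\in D$. By (8), $\Psi$ coincides on $D\times M$ with

$$\Theta(d,\lambda)=q(d)+\lambda'T(d)+(c+H(\lambda)d^*)'e.$$

Let $M_1$ be the projection of $M$ on the $\lambda$-space. It is a polytope, and $\lambda^*$ is the only maximizer of the affine function $\Theta(d^*,\cdot)$ on it. Hence there is $\kappa>0$ such that, for $d$ near $d^*$,

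$$\Theta(d,\lambda^*)-\Theta(d,\lambda)\ge\kappa\|\lambda-\lambda^*\|,\qquad\lambda\in M_1.\tag{22}$$

Indeed, this holds at the vertices by continuity, and it extends to their convex combinations.

(d) By (6), P$(\sigma u)$ has a Lagrange multiplier $\nu\ge0$, and

$$v(\sigma)\le f(x)+\nu'(g(x)-\sigma u)\quad\text{for all }x.\tag{23}$$

Taking $x=\sigma\bar d$ shows that $\lambda^\sigma=\varepsilon\nu$ is bounded. Stationarity at $x(\sigma)$ then reads

$$c+A'\nu+H(\lambda^\sigma)d(\sigma)+\varepsilon\nabla[q+(\lambda^\sigma)'T](d(\sigma))=O(\varepsilon^2).\tag{24}$$

Thus $A'\lambda^\sigma=O(\varepsilon)$. By (21), $H(\lambda^\sigma)d(\sigma)=H(\lambda^\sigma)d^*+O(\eta)$. Since $Ad^*=0$ and $Q(d^*)-u=-Ae$, the pair $(\lambda^\sigma,\nu)$ satisfies (8) at $d^*$ up to $O(\eta)$. Hoffman's lemma gives $\hat\lambda\in M_1$ with $\hat\lambda-\lambda^\sigma=O(\eta)$.

Now take $x=\varepsilon\hat d+\varepsilon^2e$ in (23), and use (12) with a fixed element of $M^*$. We obtain

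$$\Theta(\hat d,\lambda^*)-O(\eta)\le(v(\sigma)-\varepsilon a)/\varepsilon^2\le\Theta(\hat d,\lambda^\sigma)+O(\varepsilon).$$

As $\hat d\to d^*$, inequality (22) applied to $\hat\lambda$ yields $\lambda^\sigma-\lambda^*=O(\eta)$.

Multiply (24) by $k\in V$ and use (21). This gives

$$k'\nabla[q+(\lambda^*)'T](\hat d)=O(\eta)\|k\|.$$

Letting $\sigma\to0$ shows that the same expression vanishes at $d^*$. We subtract the two relations and take $k=\hat d-d^*$. Since $T$ is affine on the affine hull of $D$, the result is $2q(k)=O(\eta)\|k\|$. By (4), $k=O(\eta)$, and so $\omega=O(\eta)$. □

## 5. Examples

**Example 5.1.** We first illustrate $\mathrm{SP}_3(u)$. Let $x=(t,y,s)$, $u=(1,0)'$, and

$$f=-t+s+\|x\|^2/2,\qquad g_1=t^2(1+y)+\|x\|^4,\qquad g_2=(y-t)^2-s.$$

The estimate in the proof of Theorem 3.3 shows that $g_1$ is convex. Conditions (1), (2), (4), (5) hold, but (3) fails. Here $D$ is the line $\{(1,y,0)\}$. On $M$, we have $\lambda=(1/2,0)'$ and $\mu_2=1$. Thus

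$$\Phi(1,y,0)=(1+y^2)/2+y/2+(y-1)^2.$$

Consequently $d^*=(1,1/2,0)$ and $v(\sigma)=-\sigma^{1/2}+9\sigma/8+o(\sigma)$.

**Example 5.2.** We prove Theorem 4.1(iii). Let $n\ge2$, $x=(t,z_1,\dots,z_{n-1})$, $k=\min(p,n-1)$, and $u=\mathbf 1$. Take

$$f=-t+q(x),\qquad q(x)=\|x\|^2-tz_k,$$

$$g_1=t^2+z_1^2+\sum_{j>k}z_j^2,\qquad g_i=(t-z_{i-1})^2+z_i^2\quad(2\le i\le k).$$

If $p\ge n$, let each remaining constraint function be $t^2+t^3+t^4$, which is convex.

We have $A=0$, and both $q$ and $g_1+\dots+g_k$ are positive definite. So (1)–(5) hold. In SP$(u)$, the optimal value $t=1$ forces all $z_j$ to vanish in turn. Thus $D=\{d^*\}$, with $d^*=(1,0,\dots,0)$.

For small $\tau>0$, define $d_\tau$ by

$$t=1-\tau^{2^k},\qquad z_j=\tau^{2^{k-j}}\quad(j\le k),\qquad z_j=0\quad(j>k).$$

Then $g_i(d_\tau)\le(1-z_i^2)^2+z_i^2\le1$ for $i\le k$, and $q(d_\tau)=q(d^*)-\tau+O(\tau^2)$. Note that $f(\varepsilon d)/\varepsilon=-t+\varepsilon q(d)$, where $t$ is the first component of $d$.

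Suppose that $p\le n-1$, so that $m=2^k-1$. Choose $\tau^m=\varepsilon/2$. The point $\varepsilon d_\tau$ is feasible, and the first component of $d(\sigma)$ is at most $1$. Comparing costs gives

$$q(d(\sigma))\le q(d_\tau)+\tau/2=q(d^*)-\tau/2+O(\tau^2).$$

Suppose that $p\ge n$, so that $m=2^k$. The first component of $d(\sigma)$ is now at most the positive root $t_\varepsilon=1-\varepsilon/2+O(\varepsilon^2)$ of $t^2+\varepsilon t^3+\varepsilon^2t^4=1$. Choose $\tau^m=1-t_\varepsilon$. Again $\varepsilon d_\tau$ is feasible, and

$$q(d(\sigma))\le q(d_\tau)=q(d^*)-\tau+O(\tau^2).$$

Since $q$ is locally Lipschitz, in both cases $\|d(\sigma)-d^*\|$ is at least a positive constant times $\varepsilon^{1/m}$, as required. For $n=1$, take $f=-t+t^2$ and all $g_i=t^2+t^3+t^4$. Then $m=1$ and $d(\sigma)=t_\varepsilon$, which gives the same conclusion.

**Example 5.3.** In Theorem 3.2, $C^3$ cannot be replaced by $C^{2,1}$. Let $x=(t,y)$, $r=\|x\|$, $u=(1,2)'$, and

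$$f=-t+r^2/2,\qquad g_1=t^2+\kappa r^3-t^2y\sin(\log r),\qquad g_2=y^2.$$

The derivatives of order $j$ of $t^2y\sin(\log r)$ are $O(r^{3-j})$. Thus $g_1$ has a Lipschitz Hessian. For large $\kappa>1$, it is convex and satisfies $g_1\ge t^2$. Conditions (1)–(5) hold.

Omit $g_2$ for the moment. The constraint $g_1\le\sigma$ is then active, and its multiplier $\nu$ satisfies

$$y(1+3\kappa\nu r)=\nu t^2[\sin(\log r)+(y^2/r^2)\cos(\log r)].\tag{25}$$

Hence $|y|\le|t|\le\varepsilon$, so $g_2$ is indeed inactive. From $g_1=\sigma$ and $f\le0$, we get $t/\varepsilon\to1$. Stationarity in $t$ gives $\varepsilon\nu\to1/2$.

If $y/\varepsilon$ converged, then $\log r-\log\varepsilon$ and $y^2/r^2$ would converge. By (25), so would the bracket, which is impossible. Thus $d(\sigma)$ is bounded but has no limit.

A variant shows that $C^3$ data allow no rate in Theorem 4.1(ii). Take

$$g_1=t^2+\alpha(r)(\kappa r^3-t^2y),\qquad\alpha(r)=\exp(-\varphi(-\log r)).$$

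Here $\varphi\ge0$ is smooth, tends to $+\infty$ at $+\infty$, and has its first three derivatives bounded by a small constant. For large $\kappa$, the function $g_1$ is convex and $C^3$, with $T=0$. Theorem 3.2 gives $d^*=(1,0)$. Stationarity in $y$ reads $y(1+o(1))=\nu\alpha(r)t^2$, so $y/\varepsilon\sim\alpha(\varepsilon)/2$. By the choice of $\varphi$, this tends to zero as slowly as we wish.

**Example 5.4.** Condition (4) cannot be replaced by strict convexity, even for $C^\infty$ data satisfying (3). Let $\Gamma$ be any nonempty compact connected subset of the unit ball of $\mathbb R^{n-1}$. We construct a program for which the set of limit points of $d(\sigma)$ is exactly $\{1\}\times\Gamma$.

Fix a small $\kappa>0$. By compactness and connectedness, there is a sequence $(y_j)_{j\ge0}$ in $\Gamma$ that accumulates at every point of $\Gamma$, with steps of length at most $\kappa$ and tending to zero. Set $\chi(e^{-j})=y_j$, and $\chi(r)=y_0$ for $r\ge1$. Interpolate along segments, using a fixed smooth step function of $\log r$. Then $\|\chi\|\le1$, and $\|r^l\chi^{(l)}(r)\|\le C_l\kappa$ for $l\ge1$. The set of limit points of $\chi$ at $0$ is $\Gamma$.

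For $x=(t,y)$, put

$$s(x)=t^2+\|y-t\chi(\|x\|)\|^2,\qquad s(0)=0.$$

This function is $C^1$ and comparable to $\|x\|^2$. For $x\neq0$, its Hessian differs by $O(\kappa)$ from that of the uniformly positive definite form obtained by freezing $\chi$. So $s$ is strongly convex.

Let $\psi$ have second derivative $e^{-1/s}$ for $s>0$, and vanish with its derivative at $0$. Take

$$f=-t+\psi(s(x)),\qquad g_1=t^2,\qquad g_2=\|y\|^2,\qquad u=\mathbf 1.$$

The cost is strictly convex. It is $C^\infty$, because $\psi$ is flat at $0$ and the derivatives of $s$ grow at most like powers of $1/\|x\|$. Conditions (1)–(3) hold.

For small $\sigma$, the cost decreases in $t$ on the feasible set, so the unique solution has $t=\varepsilon$. Moreover, $s(\varepsilon,y)\ge\varepsilon^2$, with equality exactly when $y=\varepsilon\chi(\|(\varepsilon,y)\|)$. By Brouwer's theorem, this equation has a feasible solution. Hence

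$$d(\sigma)=(1,\chi(\|x(\sigma)\|)).$$

Every small $r>0$ occurs as $\|x(\sigma)\|$, namely for $\sigma=r^2/(1+\|\chi(r)\|^2)$. This proves the assertion.

**Remark 5.1.** Neither convexity of the constraints nor Gollan's condition can be dropped from Theorem 3.2, even for $C^\infty$ data.

(i) In the plane, take $f=-t+\|x\|^2/2$, $g_1=f^2$, $g_2=\|x\|^2$, and $u=(1,2)'$. Conditions (1)–(5) hold. Every feasible point with $f=-\varepsilon$ is optimal, so the limit points of the rescaled solutions fill $\{1\}\times[-1,1]$.

(ii) Every nonempty closed convex subset of $\mathbb R^3$ is the zero set of a nonnegative convex $C^\infty$ function (Ref. 15). Let $G$ be such a function for the epigraph of the first function $g_1$ of Example 5.3. Minimize $f(x)+s^2/2$ subject to $G(x,s)\le0$ and $s\le\sigma$. This problem is feasible for $\sigma\ge0$, but (2) fails. The multiplier $\nu$ of Example 5.3 tends to infinity, so $s=\sigma$ at the optimum for small $\sigma$. The $x$-component is therefore the oscillating solution found there.
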